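# The Cost of Evolving a Vector Space with any Generating Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen showed that mutations of fixed magnitude along any generating set evolve a vector space in $\tilde O(D^4/\epsilon^2)$ generations, each sampling $\tilde O(D^4/\epsilon^2)$ conditions, where $D$ measures the distance to the target. They need a strongly convex loss and a well-conditioned distribution. We improve their theorem in two ways without changing the mutator. Under their assumptions, $O(D/\sqrt\epsilon)$ generations with logarithmic samples suffice. Samples of constant size cost one more logarithmic factor in time, and both time bounds are optimal. Without their assumptions, $O(1/\epsilon^3)$ generations suffice for every smooth convex loss and every distribution, with one tuning for all of them. No tuning achieves an exponent below 3. The guarantees are agnostic and stable, and under the original assumptions the tolerated target drift rises from order $\epsilon^4$ to almost $\sqrt\epsilon$.

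**Keywords:** evolvability, vector space, convex loss, lower bounds.

## 1 Introduction

How much can selection achieve when mutations never adapt? In the model of L. Valiant (2009), general positive results usually rely on mutators that simulate a learning algorithm. Nock and Nielsen (2017) studied a much simpler one. An organism is a vector, a mutation adds $\pm\alpha b$ for some $b$ in a fixed generating set, and a random beneficial mutation survives.

Their theorem leaves two questions open. The first is the true speed of this process. The second is whether it is distribution-free in the uniform sense. Their magnitude, tolerance, sample size and running time depend on the least eigenvalue of a second-moment matrix of the distribution, and on the least curvature of the loss. The guarantee therefore disappears when two genes have almost the same effect, or when the loss is logistic or Huber.

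> **Our contribution.** We determine the number of generations this mutator needs. It is $\Theta(\epsilon^{-1/2})$ in the setting of Nock and Nielsen. With no assumption on conditioning or least curvature, evolution still succeeds, and the worst-case exponent of $1/\epsilon$ is exactly 3.

| | Loss | Distribution | Generations | Sample per generation |
|---|---|---|---|---|
| Nock and Nielsen | smooth, strongly convex | well-conditioned | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Theorem 1(a) | same | same | $\Theta(\epsilon^{-1/2})$ | $O(\log\frac1\epsilon)$ |
| Theorem 1(b) | same | same | $\Theta(\epsilon^{-1/2}\log\frac1\epsilon)$ | $O(1)$ |
| Theorem 3 | square | any | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-3})$ |
| Theorems 3, 4 | smooth, convex | any | $O(\epsilon^{-3})$, exponent tight | $\tilde O(\epsilon^{-4})$ |

*Table 1: Dependence on the accuracy $\epsilon$. All rows use the same mutator and assume bounded expressions.*

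Section 2 discusses related work and §3 gives the model. Sections 4 and 5 state the main results. Section 6 covers agnostic evolution, stability and drift, and §7 concludes. The Appendix contains complete statements and all proofs.

## 2 Related work and comparison

P. Valiant (2014) evolves linear functions for all convex losses and all distributions. His general algorithm also covers non-smooth losses, but it stores the state of an optimizer in the genome and restarts. His simpler mutator uses noise at many scales, and he analyzes it for the square loss. Feldman (2011) evolves large-margin halfspaces under any distribution by coordinate mutations followed by clipping, which leaves the vector space. Kanade, Valiant and Wortman Vaughan (2010), who introduced drifting targets, and Angelino and Kanade (2014) restrict the distribution in their algorithms for linear models.

The mutator resembles direct search (Konečný and Richtárik, 2014) and the stochastic three points method (Bergou et al., 2020). Those methods can vary their step size, which allows logarithmic time on strongly convex objectives. Their bounds for convex objectives involve the radius of the initial level set, which has no uniform bound over distributions. Richtárik and Mahran (2026) avoid this radius and obtain accelerated rates from comparisons, using memory and searches over lines and planes. Our mutator has none of these devices.

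Our analysis in §5 shows that uniform selection behaves on average like sign descent, the steepest descent for $\ell_\infty$ (see Balles et al., 2020). Such non-Euclidean descents can move away from the optimum (Richtárik and Qian, 2026). We control this by charging the growth of the distance to the decrease of the loss. That idea comes from the analysis of greedy approximation by DeVore and Temlyakov (1996) and of AdaBoost by Mukherjee, Rudin and Schapire (2013), where the best coordinate is always chosen. The exponential potential behind §4 follows Hajek (1982).

## 3 Evolvability model

We use the model of Nock and Nielsen, with a larger class of losses.

**Representations —** An organism is a vector $f\in\mathbb R^n$. Its expression under a condition $x\in\mathcal X$ is $f(x)=G_xf\in\mathbb R^d$. Conditions follow an unknown distribution $\mathcal D$. Mutations come from a set $\mathcal B=\{b_1,\dots,b_k\}$ with span $V$. Evolution starts at an arbitrary $f_0$.

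**Performances —** The performance of $f$ is $-L(f)$, where $L(f)=\mathbb E_{x\sim\mathcal D}\,\ell_x(f(x))$. The *Bregman loss* with generator $\varphi$ and target $t$ is
$$\ell_x(u)=D_\varphi(u\|t(x))=\varphi(u)-\varphi(t(x))-\langle\nabla\varphi(t(x)),u-t(x)\rangle .$$

**Selection —** A *tuning* consists of a magnitude $\alpha>0$, a tolerance $\mathrm{tol}>0$, a sample size $m$ and a number of generations $T$. Each generation draws one fresh sample of $m$ conditions. On this sample it evaluates $f$ and the $2k$ mutants $f+\sigma\alpha b_i$, with $\sigma=\pm1$.

A mutation $(i,\sigma)$ is *beneficial* if it lowers the empirical loss by at least $\mathrm{tol}$. It is *neutral* if it changes that loss by less than $\mathrm{tol}$ in absolute value. A *permissible* mutator picks a random beneficial mutation if there is one, otherwise a random neutral one, and otherwise fails. We write $p>0$ for a constant lower bound on the probability it gives to each beneficial mutation. The *uniform* mutator, the one Nock and Nielsen work with, picks uniformly. For convex losses at most one polarity of each $b_i$ is beneficial, so it has $p=1/k$.

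**Assumptions —** We use two settings.

**Definition 1.** In the *smooth convex* setting **(SC)**, each $\ell_x$ is nonnegative and convex with a $\Lambda$-Lipschitz gradient, and $\|b_i(x)\|_2\le\beta$ for all $i,x$. We put $H=\Lambda\beta^2$.

**Definition 2.** The *singularity-free* setting **(SF)** adds three assumptions to (SC):

1. $V=\mathbb R^n$ and $t\in\mathbb R^n$;
2. the loss is Bregman, with $\lambda I\preceq\nabla^2\varphi\preceq\Lambda I$ and $\lambda>0$;
3. $\Gamma=\mathbb E\,G_x^\top G_x$ is positive definite.

This is the quantitative form in which Nock and Nielsen use their assumptions. Their *horizon* is $D=\lceil\|t-f_0\|_2/\max_i\|b_i\|_2\rceil$, which we take to be at least 1. Throughout, $0<\epsilon\le1/2$.

## 4 Evolvability of vector spaces at the optimal rate

Let $\langle v,v'\rangle_{\mathcal D}=v^\top\Gamma v'$. We measure the generating set by an unnormalized version of the cosine measure of direct search:
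$$\gamma=\min_{v\in V,\ \|v\|_{\mathcal D}=1}\ \max_i|\langle b_i,v\rangle_{\mathcal D}|,\qquad \chi=p\gamma\sqrt{\lambda/H}\in(0,1].$$
Nock and Nielsen use norms and pairwise angles instead. These do not control $\gamma$, since three well-separated directions can be almost coplanar.

**Theorem 1** (concise statement). *Assume (SF). Any permissible mutator achieves $L(f_T)\le\epsilon$ with probability at least $1-\epsilon$ under either of the following tunings:*

*(a) $\alpha=\Theta(\sqrt\epsilon)$, $\mathrm{tol}=\Theta(\epsilon)$, $m=O(\log(D/\epsilon))$ and $T=O(D/\sqrt\epsilon)$;*

*(b) $\alpha=\Theta(\sqrt\epsilon/\log\frac1\epsilon)$, $\mathrm{tol}=\Theta(\epsilon/\log\frac1\epsilon)$, $m=O(1)$ and $T=O(D\log(\frac1\epsilon)/\sqrt\epsilon)$.*

The constants in $m$ and $T$ are polynomial in $1/\chi$, $\log(2k)$ and $\Lambda\|\Gamma\|\max_i\|b_i\|_2^2$. Unlike the earlier constants, they include a power of $1/p$. Theorem 8 gives them explicitly.

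The proof has two ingredients. First, $\sqrt L$ falls by order $\alpha$ per generation in expectation, even if many of the selected mutations are poor. Second, both the gradient and its sampling error scale with $\sqrt L$, so the sample need not grow as the target gets closer.

Both time bounds are optimal, already in dimension one.

**Theorem 2.** *There is an (SF) instance with $n=k=1$ and the square loss such that the following holds for all $D\ge1$ and $\epsilon\le1/36$. If a tuning of the uniform mutator succeeds with probability at least $1-\epsilon$ for all targets of horizon at most $D$, then*
$$T\ge\frac{D}{6\sqrt\epsilon}\max\Big\{1,\frac{\log_2(1/\epsilon)}{m+1}\Big\}.$$

## 5 Evolvability of vector spaces with singularities

We now drop all three assumptions of Definition 2. The horizon becomes a radius $R$, and evolution competes with
$$\mathcal H_R=\Big\{f_0+\sum_iw_ib_i:\ \|w\|_\infty\le R\Big\}.$$
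Let $M\ge\sup_x\ell_x(f_0(x))$ be finite. Enlarging $M$ and $R$ if needed, we assume $HR^2\ge1$ and $1\le M\le k^2HR^2$.

**Theorem 3** (concise statement). *Assume (SC). There is a tuning that depends only on $(k,H,R,M,\epsilon)$, with*
$$T=O\Big(\frac{k^2HR^2M^2}{\epsilon^3}\Big),\qquad m=\tilde O\Big(\frac{k^2HR^2M^3}{\epsilon^4}\Big),$$
*under which the uniform mutator achieves $L(f_T)\le\min_{\mathcal H_R}L+\epsilon$ with probability at least $1-\epsilon$. For the square loss with target in $\mathcal H_R$, both bounds can be multiplied by $\epsilon/M$. The hidden constants are absolute.*

For a Bregman loss with $t-f_0\in V$, one can take $R=O(D)$ and $M=k^2HR^2$, with a constant that does not depend on $\mathcal D$. For the square loss, the earlier bound of order $D^4/\epsilon^2$ on $T$ thus holds uniformly over all distributions.

The difficulty is that level sets may be unbounded, so beneficial mutations can carry the organism far from the target. We use a clock $s$ that advances by $\alpha/a$ when $a$ mutations are beneficial. On this clock each coordinate moves at expected speed at most 1, while the excess loss $\Delta$ falls at a rate close to the $\ell_1$ norm of the gradient. By convexity, that norm is at least $\Delta/(s+2R)$. Hence $\Delta$ decays like $1/s$.

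The organism can really be carried that far, whatever the tuning.

**Theorem 4.** *For every $\zeta\in(0,1)$ there is a constant $C$ such that the following holds for all small $\epsilon$, with $k=\lceil C\ln(1/\epsilon)\rceil$. For every tuning with $T\le\epsilon^{-3+\zeta}$, there is an (SC) instance with $H,R,M\le C$ and $\min_{\mathcal H_R}L=0$ on which the uniform mutator has $\Pr[L(f_T)>\epsilon]\ge1/2$. The generating set is the canonical basis of $\mathbb R^k$.*

So no bound of the form $\mathrm{poly}(k,H,R,M)\,\epsilon^{-3+\zeta}$ can replace the one in Theorem 3. Smoothness can be weakened, but it cannot be dropped.

**Theorem 5.** *Let $\ell_x(u)=\|u-t(x)\|_r^r$ and $\|b_i(x)\|_2\le\beta$. For each fixed $r>1$, the guarantee of Theorem 3 holds with a tuning that depends only on $(d,k,\beta,R,M,1/\epsilon)$ and is polynomial in them. For $r=1$, no tuning of the uniform mutator achieves any $\epsilon<1/2$ for all distributions, even with $k=3$.*

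## 6 Agnostic evolvability, stability and target drift

Theorem 3 is already agnostic. Its guarantee also holds simultaneously for all generations from $T$ to $2T$, and $T$ can be increased at will by lowering $\alpha$ (Theorem 9). The faster rates of §4 extend as follows.

**Theorem 6.** *Without assumption 1 of (SF), tuning (b) with $m=O(1+L^*/\epsilon)$ reaches loss $L^*+\epsilon$ with probability at least $1-\epsilon$, where $L^*=\min_{f_0+V}L$. Under (SF) and for any $N\ge1$, tuning (a) with $m=O(\log(DN/\epsilon))$ keeps $L(f_j)\le\epsilon$ for all $T\le j\le T+N$, with the same probability.*

Now let generation $j$ be evaluated against a target $t_j\in\mathbb R^n$, and measure $D$ with $t_0$.

**Theorem 7.** *Assume (SF) and use tuning (b). There is $c>0$, independent of $\epsilon$ and $D$, such that if $\|t_{j+1}-t_j\|_{\mathcal D}\le c\sqrt\epsilon/\log(1/\epsilon)$ for all $j$, then for each $j\ge T$ the loss of $f_j$ against $t_j$ is at most $\epsilon$ with probability at least $1-\epsilon$.*

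Nock and Nielsen tolerate a drift of order $\epsilon^4/D^2$. Our rate is optimal up to the logarithm: if $\|v\|_{\mathcal D}>\sqrt{2\epsilon/\lambda}$, no organism has loss at most $\epsilon$ against both possible next targets $t_j\pm v$.

## 7 Discussion and conclusion

**The role of uniform selection —** Theorem 1 only needs the steepest mutation to have some chance of surviving. Theorem 3 uses the fact that all beneficial mutations have the same chance. This keeps mutations of tiny benefit from outrunning the useful ones.

**Open questions —** Theorem 4 uses logarithmically many genes and a loss that is not quadratic. We do not determine the best exponent in Theorem 3 for a fixed number of genes, or for the square loss. We have also not optimized the dependence on $k$ and $\chi$.

In summary, conditioning and strong convexity are not needed for this mutator to succeed in polynomial time. They improve the optimal exponent from 3 to $1/2$.

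# Appendix

Section A contains helper lemmata. Section B proves Theorems 1, 6 and 7. Sections C to F prove Theorems 2 to 5.

## A Basic notations and helper lemmata

For $w\in\mathbb R^k$, let $F_x(w)=\ell_x\big((f_0+\sum_iw_ib_i)(x)\big)$. Let $F=\mathbb EF_x$, and let $\hat F$ be the average over the current sample. Evolution starts at $w=0$ and takes steps $\pm\alpha e_i$. Under (SC),
$$0\le F_x(w+se_i)-F_x(w)-s\,\partial_iF_x(w)\le Hs^2/2,\qquad|\partial_iF_x(w)|^2\le2HF_x(w).\tag{1}$$
The second bound follows from the first by minimizing over $s$, since $F_x\ge0$. Both also hold for $F$, $\hat F$ and $F-\inf F$. Moreover, $\partial_iF_x$ is $H$-Lipschitz for the $\ell_1$ norm.

At the current point we write
$$g=\nabla F,\qquad\hat g=\nabla\hat F,\qquad\xi=\|\hat g-g\|_\infty,\qquad\tau=\mathrm{tol}/\alpha .$$
A sample is *accurate* if $\xi\le\tau/2$.

**Lemma 1.** *Suppose $H\alpha\le\tau$.*

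*(a) The mutator does not fail, and the selected mutation satisfies $\sigma g_i\le\tau+\xi$.*

*(b) If $|g_i|\ge\xi+3\tau/2$, then $(i,-\operatorname{sign}g_i)$ is beneficial.*

*(c) On an accurate sample, a beneficial mutation along $b_i$ lowers $F$ by an amount between $\alpha(|g_i|-\tau/2)\ge0$ and $\alpha|g_i|$.*

*Proof.* By (1), mutation $(i,\sigma)$ changes $\hat F$ by an amount in $\alpha[\sigma\hat g_i,\ \sigma\hat g_i+\tau/2]$. The same holds for $F$ with $g_i$ in place of $\hat g_i$. This gives (b).

A polarity with $\sigma\hat g_i\le0$ is beneficial or neutral, and every beneficial or neutral mutation has $\sigma\hat g_i<\tau$. This gives (a).

A beneficial mutation has $\sigma\hat g_i\le-\tau$, so $\sigma g_i\le-\tau/2$ on an accurate sample. This gives (c). ∎

The next lemma is a standard Chernoff bound for adapted sequences.

**Lemma 2.** *Let $X_j\in[0,B]$ be $\mathcal F_{j+1}$-measurable, and let $\mu_j=\mathbb E[X_j\mid\mathcal F_j]$. For $\theta\in(0,1]$ and $a>0$, each of the events*
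$$\exists J:\ \sum_{j<J}X_j\ge(1+\theta)\sum_{j<J}\mu_j+a,\qquad\quad\exists J:\ \sum_{j<J}X_j\le(1-\theta)\sum_{j<J}\mu_j-a$$
*has probability at most $e^{-\theta a/B}$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both sequences $\exp\big(\pm\frac\theta B\sum_{j<J}(X_j-(1\pm\theta)\mu_j)\big)$ are supermartingales. Apply the maximal inequality for nonnegative supermartingales. ∎

## B Proof of Theorems 1, 6 and 7

### B.1 Complete statement

Assume (SC) and assumptions 2 and 3 of (SF). Let $L_j$ be the loss for the target of generation $j$. Put $L_j^*=\min_{f_0+V}L_j$, $L^*=\sup_jL_j^*$ and $\Delta_j=L_j-L_j^*$. Suppose that $\sqrt{\Delta_{j+1}}\le\sqrt{\Delta_j}+\omega$ on $f_0+V$ for all $j$. For $K\ge1$, set
$$\tau=\frac{\chi\sqrt{2H\epsilon}}{24},\qquad\alpha=\frac{\tau}{HK},\qquad\mathrm{tol}=\alpha\tau,\qquad T_0=\Big\lceil\frac{96K}{\chi^2}\sqrt{\frac{\Delta_0(f_0)}\epsilon}\Big\rceil .$$

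**Theorem 8.** *(i) If $m\ge512\chi^{-2}\ln(2k)(1+4L^*/\epsilon)$ and $\omega\le\chi^2\sqrt\epsilon/(192K)$, then for every $j\ge T_0$,*
$$\Pr[\Delta_j(f_j)>\epsilon]\le65\chi^{-2}e^{-3K}.$$

*(ii) Let the target be fixed in $f_0+V$. Let $K=1$, $T\ge T_0+16\chi^{-2}\ln(2/\epsilon)$ and $N\ge0$. If $m\ge4608\chi^{-4}\ln(4k(T+N)/\epsilon)$, then with probability at least $1-\epsilon$ we have $L(f_j)\le\epsilon$ for all $T\le j\le T+N$.*

### B.2 One generation

Let $Z_j=\sqrt{\Delta_j(f_j)}$ and $a=\alpha\sqrt{H/2}=\chi\sqrt\epsilon/(24K)$. Define $U_j$ by $\sqrt{\Delta_j(f_{j+1})}=Z_j+aU_j$.

**Lemma 3.** *We always have $|U_j|\le1$. If $m$ is as in (i) and $Z_j\ge\sqrt\epsilon/2$, then $\mathbb E[U_j\mid\text{past}]\le-\chi/2$.*

*Proof.* We drop the index $j$. By (1), $|g_i|\le\sqrt{2H}Z$. So the excess loss $\Delta'$ of any mutant satisfies
$$\Delta'\le Z^2+\alpha\sqrt{2H}Z+H\alpha^2/2=(Z+a)^2 .$$
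Exchanging the roles of parent and mutant gives $|U|\le1$.

The loss is $\lambda$-strongly convex on $f_0+V$ for $\|\cdot\|_{\mathcal D}$. Its gradient $v\in V$ for this inner product therefore satisfies $\|v\|_{\mathcal D}^2\ge2\lambda Z^2$. Since $g_i=\langle b_i,v\rangle_{\mathcal D}$,
$$p\|g\|_\infty\ge\chi\sqrt{2H}\,Z.\tag{2}$$

Fix the sample, and let $(I,\sigma)$ be the selected mutation. If $\|g\|_\infty\ge\xi+3\tau/2$, the steepest mutation is beneficial and is selected with probability at least $p$. Lemma 1(a) then bounds the mean of $\sigma g_I$ by $-p\|g\|_\infty+\tau+\xi$. Otherwise, the mean is at most $\tau+\xi\le\tau+\xi+p(\xi+3\tau/2-\|g\|_\infty)$. In both cases it is at most $-p\|g\|_\infty+2\xi+5\tau/2$. By (1),
$$\mathbb E[\Delta'-\Delta]\le\alpha\big(-p\|g\|_\infty+2\,\mathbb E\xi+3\tau\big).$$

Symmetrization, the maximal inequality for Rademacher sums and (1) give
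$$\mathbb E\xi\le\frac2m\,\mathbb E\sqrt{2\ln(2k)\sum_{l\le m}2HF_{x_l}}\ \le\ 4\sqrt{\frac{H(Z^2+L^*)\ln(2k)}m}.$$
For $Z\ge\sqrt\epsilon/2$, each of $2\,\mathbb E\xi$ and $3\tau$ is thus at most $\chi\sqrt{2H}Z/4$. With (2), this yields $\mathbb E[\Delta'-\Delta]\le-a\chi Z$. Finally, $aU\le(\Delta'-\Delta)/(2Z)$ by concavity of the square root. ∎

### B.3 Proof of Theorem 8

**Part (i) —** Let $W_j=\exp\big(\frac\chi{4a}(Z_j-\sqrt\epsilon/2)\big)$. The bound on $\omega$ gives $Z_{j+1}\le Z_j+aU_j+a\chi/8$. If $Z_j\ge\sqrt\epsilon/2$, Lemma 3 and Hoeffding's lemma give
$$\mathbb E[W_{j+1}\mid\text{past}]\le W_j\exp\Big(-\frac{\chi^2}8+\frac{\chi^2}{32}+\frac{\chi^2}{32}\Big)=W_je^{-\chi^2/16}.\tag{3}$$
Otherwise $W_{j+1}\le e^{9/32}<2$. Since $W_0\le e^{T_0\chi^2/16}$, for $j\ge T_0$ we get
$$\mathbb EW_j\le1+\frac2{1-e^{-\chi^2/16}}\le\frac{65}{\chi^2}.$$
If $Z_j>\sqrt\epsilon$ then $W_j>e^{3K}$, so Markov's inequality proves (i).

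**Part (ii) —** The sample size satisfies the condition of (i). By (3), the probability that $Z_0,\dots,Z_T$ are all at least $\sqrt\epsilon/2$ is at most $W_0e^{-T\chi^2/16}\le\epsilon/2$. It remains to show that once $Z_j\le\sqrt\epsilon$, it stays so.

By the definition of $\gamma$ and separation, the convex hull of the $\pm b_i$ contains the $\|\cdot\|_{\mathcal D}$-ball of radius $\gamma$ in $V$. Hence $\|v(x)\|_2\le\beta\|v\|_{\mathcal D}/\gamma$ for all $v\in V$. When $Z_j\le\sqrt\epsilon$, we have $\|f_j-t\|_{\mathcal D}\le\sqrt{2\epsilon/\lambda}$, so
$$|\partial_iF_x|\le\beta\Lambda\|(f_j-t)(x)\|_2\le\sqrt{2H\epsilon}/\chi .$$
By Hoeffding's inequality, the sample at such a generation is inaccurate with probability at most $2ke^{-m\chi^4/4608}$. Except with probability $\epsilon/2$, all such samples before generation $T+N$ are accurate.

On that event there are two cases. If $Z_j<\sqrt\epsilon/2$, then $Z_{j+1}\le Z_j+a\le\sqrt\epsilon$. If $\sqrt\epsilon/2\le Z_j\le\sqrt\epsilon$, then $\|g\|_\infty\ge12\tau$ by (2), and Lemma 1(b,c) gives $Z_{j+1}\le Z_j$. ∎

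### B.4 Consequences

We have $\Delta_0(f_0)\le\frac\Lambda2\|\Gamma\|\max_i\|b_i\|_2^2\,D^2$. Part (ii) gives Theorem 1(a) and the second claim of Theorem 6. Part (i), with $K=\ln(65/(\chi^2\epsilon))$ and $\omega=0$, gives Theorem 1(b) and the first claim of Theorem 6.

For Theorem 7, we have $L^*=0$. Let $\delta=\|t_{j+1}-t_j\|_{\mathcal D}$. The three-point identity for Bregman divergences and the Cauchy–Schwarz inequality give
$$L_{j+1}(f)\le L_j(f)+\Lambda\delta\|f-t_j\|_{\mathcal D}+\frac\Lambda2\delta^2\le\Big(\sqrt{L_j(f)}+\frac{\Lambda\delta}{\sqrt{2\lambda}}\Big)^2 .$$
So part (i) applies whenever $\Lambda\delta/\sqrt{2\lambda}\le\chi^2\sqrt\epsilon/(192K)$ for all $j$. ∎

## C Proof of Theorem 2

Take $b_1=1$, $f_0=0$ and $\varphi(u)=u^2$. Let $G_x$ be $0$ or $\sqrt2$ with equal probability, so that $L(f)=(f-t)^2$.

Success for $t=D$ requires $\alpha T\ge D-\sqrt\epsilon\ge D/2$. The target $t=\min\{\alpha/2,1\}$ is at distance $t$ from the lattice $\alpha\mathbb Z$, so success for it requires $\alpha\le2\sqrt\epsilon$. Therefore $K=\lfloor\sqrt\epsilon/\alpha\rfloor+1$ satisfies
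$$K\le3\sqrt\epsilon/\alpha\le1/(2\alpha)\le T.$$

If $G_x=0$ on a whole sample, both mutations are neutral. With probability at least $2^{-(m+1)K}$, this happens in each of the last $K$ generations and each of these steps moves away from $t$. Then $|f_T-t|\ge K\alpha>\sqrt\epsilon$. Success therefore requires $(m+1)K\ge\log_2(1/\epsilon)$. The theorem follows from $K\ge1$ and $T\ge D/(2\alpha)\ge DK/(6\sqrt\epsilon)$. ∎

## D Proof of Theorem 3

### D.1 Complete statement

Fix $w^*$ with $\|w^*\|_\infty\le R$ and $F(w^*)\le F(0)$. Let $q\in[1,2]$ satisfy
$$\langle\nabla F(w),w-w^*\rangle\ge q\,(F(w)-F(w^*))\quad\text{for all }w.\tag{4}$$
By convexity, $q=1$ always works. For the square loss with $w^*$ representing the target, $q=2$ works. Set
$$S=25R\Big(\frac{2M}\epsilon\Big)^{1/q},\qquad\tau=\frac\epsilon{16kS}.$$

**Theorem 9.** *Assume (SC) and the normalization of §5. Let $0<\alpha\le\tau/H$, $\mathrm{tol}=\alpha\tau$, $T=\lceil kS/\alpha\rceil$ and $m\ge40HM\tau^{-2}\ln(12kT/\epsilon)$. With probability at least $1-\epsilon$, the uniform mutator has $L(f_j)\le F(w^*)+\epsilon$ for all $T\le j\le2T$.*

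The choice $\alpha=\tau/H$ gives $T=\lceil16k^2HS^2/\epsilon\rceil$. Theorem 3 follows by letting $w^*$ minimize $F$ on $[-R,R]^k$.

### D.2 Proof of Theorem 9

Let $w^{(j)}$ be the state at generation $j$, and let $\Delta_j=F(w^{(j)})-F(w^*)$. Since $HR^2\ge1$,
$$\alpha S\le\epsilon R^2/(16k).\tag{5}$$
In particular $\alpha\le R$, and $\|w^{(j)}\|_1+\|w^*\|_1\le3kS$ for all $j\le2T$.

**Step 1: neutral steps occur only at small excess loss.** Suppose that sample $j<2T$ is accurate and that no mutation is beneficial. Lemma 1(b) gives $\|g\|_\infty<2\tau$. By convexity $\Delta_j\le6kS\tau$, and by (1), $\Delta_{j+1}\le\Delta_j+\frac52\alpha\tau\le7kS\tau$. Both bounds are below $\epsilon/2$. Together with Lemma 1(c), this shows that on an accurate sample
$$\Delta_{j+1}\le\max\{\Delta_j,\epsilon/2\},\quad\text{and some mutation is beneficial if }\Delta_j>\epsilon/2.\tag{6}$$

**Step 2: all samples are accurate.** If all earlier samples were accurate, (6) gives $F(w^{(j)})\le2M$. By (1), $\partial_iF_x(w^{(j)})$ then has second moment at most $4HM$. Its absolute value is at most $\sqrt{2HM}+3HkS\le4HkS$. Bernstein's inequality gives
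$$\Pr\big[|\hat g_i-g_i|>\tau/2\big]\le2\exp\Big(-\frac{m\tau^2/8}{4HM+H\epsilon/12}\Big)\le\frac\epsilon{6kT}.$$
So the first $2T$ samples are accurate, except with probability $\epsilon/3$.

**Step 3: the clock bounds the displacement.** Let $A_j$ be the set of indices with a beneficial polarity at generation $j$. Let $\mathcal F_j$ contain the past and sample $j$, but not the selection at generation $j$. Define
$$s_0=0,\qquad s_{j+1}=s_j+h_j,\qquad h_j=\alpha/|A_j|.$$
Stop at the first index $J$ such that $\Delta_J\le\epsilon/2$, or sample $J$ is inaccurate, or $s_J\ge S$. By (6), $A_j\ne\emptyset$ for $j<J$. Since $h_j\ge\alpha/k$, we have $J\le T$. All increments below are set to zero from $J$ on.

The distance traveled by coordinate $i$ at step $j$ lies in $[0,\alpha]$ and has conditional mean at most $h_j$. Apply Lemma 2 with $\theta=R/(2S)$ and $a=R/2$. By (5), except with probability $ke^{-4k/\epsilon}\le\epsilon/4$,
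$$\|w^{(j)}-w^*\|_\infty\le(1+\theta)s_j+R/2+R\le s_j+2R\quad\text{for all }j<J.\tag{7}$$

**Step 4: the loss falls along the clock.** For $j<J$, let $X_j=(\Delta_j-\Delta_{j+1})/\Delta_j$. Here $F(w^{(j)})\le M$, so Lemma 1(c) and (1) give $0\le X_j\le B$, where $B=2\alpha\sqrt{2HM}/\epsilon$. Indices outside $A_j$ have $|g_i|<2\tau$. Uniform selection therefore gives
$$\mu_j=\mathbb E[X_j\mid\mathcal F_j]\ge\frac{h_j}{\Delta_j}\sum_{i\in A_j}\Big(|g_i|-\frac\tau2\Big)\ge\frac{h_j}{\Delta_j}\big(\|g\|_1-2k\tau\big).$$
When (7) holds, (4) gives $\|g\|_1\ge q\Delta_j/(s_j+2R)$. Since $\Delta_j>\epsilon/2$,
$$\mu_j\ge h_j\Big(\frac q{s_j+2R}-\frac1{4S}\Big).$$

Put $Q=\ln(2M/\epsilon)$. Suppose that (7) holds, $s_J\ge S$ and $\Delta_J>\epsilon/2$. Comparing the sum with an integral and using $s_J\le2S$, we get
$$\sum_{j<J}\mu_j\ge q\ln\frac S{2R}-\frac12\ge Q+2,\qquad\text{whereas}\qquad\sum_{j<J}X_j\le\ln\frac{\Delta_0}{\Delta_J}<Q.$$
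By Lemma 2 with $\theta=1/(Q+2)$ and $a=1$, this has probability at most $\epsilon/3$, provided that
$$B\,(Q+2)\ln(3/\epsilon)\le1.\tag{8}$$

To check (8), let $y=kR\sqrt{H/\epsilon}\ge\sqrt{M/\epsilon}\ge1$. From $S\ge25R\sqrt{2M/\epsilon}$ we get $B\le1/(200y)$. Also, $Q+2$ and $\ln(3/\epsilon)$ are both at most $2+\ln(2y^2)\le4\sqrt y$. So (8) holds.

**Conclusion.** The three exceptional events have total probability below $\epsilon$. Outside them, $\Delta_J\le\epsilon/2$ with $J\le T$, and (6) preserves this bound up to generation $2T$. ∎

## E Proof of Theorem 4

We build a chain of genes in which each gene pushes the next one away from the optimum before it returns. At the end of the chain is a pair of genes that a coarse tuning cannot bring back. A fine tuning is slow because of the distance traveled.

### E.1 The instance

Let $\delta=\zeta/8$. For $u\in(0,1/10]$, put
$$\eta=\frac{1-u}{1+u},\qquad\vartheta=(1-u)^2=\eta(1-u^2),\qquad\kappa=\frac{(1+u)(1-\frac32u^2)}{1+u^2}\in(1,1.1],\qquad R=\frac2{u^2}.$$
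As $u\to0$, the ratio $\ln\kappa/\ln(1/\vartheta)$ tends to $1/2$. Fix $u$ so that it exceeds $1/2-\delta$.

Define $h$ by $h(0)=0$ and $h'(v)=\min\{1,\max\{0,v\}\}$. Given the tuning, put $\rho=\max\{\tau,\alpha/2\}$. If $\tau\ge\alpha/2$, let $\psi\equiv0$. Otherwise let $\psi(v)=v^2$ for $|v|\le\alpha$, and $\psi(v)=2\alpha|v|-\alpha^2$ for $|v|>\alpha$.

The coordinates of an organism, which we call genes, are $y_1,\dots,y_\nu,z,z'$ and $k-\nu-2\ge1$ silent genes. All start at $R$. With the abbreviation $y_{\nu+1}=(z+z')/2$, define
$$L=\sum_{i=1}^\nu\vartheta^i\,h(y_i-\eta y_{i+1})+c\,h(y_{\nu+1})+\psi(z-z').$$
The length $\nu$ and the slope $c\in(0,1]$ are chosen below.

There is a single condition, with $G_x=I$ and $\ell_x=L$. So $m$ plays no role and $\beta=1$. The function $L$ is convex, nonnegative and zero at the origin, which lies in $\mathcal H_R$. Its gradient is Lipschitz with constant $2/(1-\vartheta)+5$, and $L(f_0)\le R/(1-\vartheta)+R$. These bounds depend only on $\zeta$. Mutations of a silent gene are neutral, so the mutator never fails.

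### E.2 The pair does not return

**Lemma 4.** *Suppose $c\le\rho$. If $\psi\not\equiv0$, then $\min\{z,z'\}$ never decreases. If $\psi\equiv0$, then $y_{\nu+1}$ is a submartingale with increments bounded by $\rho$, and it is a symmetric random walk when $\nu=0$.*

*Proof.* The sum over $i$ in $L$ is nonincreasing in $z$ and in $z'$.

If $\psi\not\equiv0$, then $c\le\alpha/2$ and $\mathrm{tol}<\alpha^2/2$. Lowering the smaller of $z,z'$, or either one if they are equal, raises $L$ by at least $\alpha^2-c\alpha/2>\mathrm{tol}$. This mutation is never selected. Since $z-z'\in\alpha\mathbb Z$, no other mutation lowers the minimum.

If $\psi\equiv0$, then $c\alpha/2<\mathrm{tol}$. So lowering $z$ is never beneficial, and raising $z$ is always beneficial or neutral. Raising is thus at least as likely as lowering, and the same holds for $z'$. If $\nu=0$, all mutations are neutral. ∎

If $\rho\ge\epsilon$, take $\nu=0$ and $c=\epsilon$. By Lemma 4, $y_1\ge R$ at generation $T$ with probability at least $1/2$, and then $L>\epsilon$. This proves the theorem in that case.

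From now on $\rho<\epsilon$. Put $c=\max\{\rho,\epsilon^{2-4\delta}\}<\epsilon$, so that $\tau\le c$ and $\alpha\le2c\le1$. Let $\nu$ be the largest integer with $\eta u^2\vartheta^\nu\ge c$. For large $C$ and small $\epsilon$, we have $1\le\nu\le k-3$. By the choice of $u$, for small $\epsilon$,
$$Y:=\kappa^\nu\ge c^{-1/2+\delta}\ge2,\qquad cY\ge\epsilon^{1-4\delta^2}>\epsilon.\tag{9}$$
In particular, $L>\epsilon$ whenever $y_{\nu+1}\ge2Y$.

### E.3 The chain carries the pair away

**Lemma 5.** *There is a stopping time $J$ such that the first $J$ mutations are beneficial and, with probability at least $3/4$, both $z$ and $z'$ are at least $0.9RY$ at generation $J$.*

*Proof.* Write $v_i=y_i-\eta y_{i+1}$ for $i\le\nu$. Initially $v_i=(1-\eta)R>2$. Suppose that $v_j\ge2$ for all $i\le j\le\nu$. Since $h'=1$ on $[1,\infty)$, raising $y_j$ for $i<j\le\nu$ changes $L$ by
$$\alpha\vartheta^{j-1}(\vartheta-\eta)=-\alpha\eta u^2\vartheta^{j-1}\le-\alpha c .$$
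Raising $z$ or $z'$ changes $L$ by at most $\alpha(-\eta\vartheta^\nu/2+c/2+2\alpha)\le-\alpha c$, because $\eta\vartheta^\nu\ge100c$. All these mutations are therefore beneficial.

While some mutation is beneficial, we can simulate evolution by ticks. At each tick, propose a uniformly random gene and apply its beneficial mutation if it has one. Each gene has at most one, so the accepted ticks have the law of successive generations.

Let $l_i$ be the first tick after which $\min_{j\ge i}v_j<2$. Then $l_1\le\dots\le l_\nu$. Up to and including tick $l_i$, each of $y_{i+1},\dots,y_\nu,z,z'$ rises whenever it is proposed. The tick $l_\nu$ is almost surely finite, since each accepted tick lowers $L\ge0$ by at least $\mathrm{tol}$. Let $J$ be the corresponding generation.

Let $r(l)=R+\alpha l/k$. For a given gene, let $P(l)$ be $R$ plus $\alpha$ times the number of its proposals in the first $l$ ticks. Apply Lemma 2 with $\theta=u^2$, $a=u^2R=2$ and $B=\alpha$. Except with probability $2ke^{-u^2/\epsilon}\le1/4$, every gene satisfies
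$$(1-u^2)\,r(l)\le P(l)\le(1+u^2)\,r(l)\quad\text{for all }l.$$

Assume this event. For $i<j\le\nu$ and $l\ge l_i$, the gene $y_j$ equals $P(l_i)$ at tick $l_i$ and then falls by at most $P(l)-P(l_i)$. So, at tick $l$,
$$y_j\ge2(1-u^2)\,r(l_i)-(1+u^2)\,r(l),\qquad y_{j+1}\le(1+u^2)\,r(l).$$
At $l=l_{i+1}$, some such $j$ has $v_j<2\le u^2r(l_i)$. Hence
$$(1+\eta)(1+u^2)\,r(l_{i+1})\ge(2-3u^2)\,r(l_i).$$
Since $1+\eta=2/(1+u)$, this says $r(l_{i+1})\ge\kappa\,r(l_i)$. Thus $r(l_\nu)\ge R\kappa^{\nu-1}$, and at tick $l_\nu$ we have $z,z'\ge(1-u^2)R\kappa^{\nu-1}\ge0.9RY$. ∎

### E.4 End of the proof

Condition on the history up to $J$, and suppose that $z,z'\ge0.9RY\ge180Y$ at that generation. The loss decreases until generation $J$, where it still exceeds $\epsilon$ by (9). So $L(f_T)>\epsilon$ if $T\le J$. Also, $J\ge(0.9RY-R)/\alpha\ge Y/c$.

If $c=\epsilon^{2-4\delta}$, then
$$J\ge c^{-3/2+\delta}\ge\epsilon^{-3+8\delta}\ge T,$$
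and we are done.

Otherwise $c=\rho$, and Lemma 4 applies. If $\psi\not\equiv0$, then $y_{\nu+1}$ stays at least $180Y$. If $\psi\equiv0$, we use Azuma's inequality and $T\le c^{-3+8\delta}$. The probability that $y_{\nu+1}$ drops by $Y$ between generations $J$ and $T$ is at most
$$\exp\Big(-\frac{Y^2}{2c^2T}\Big)\le\exp\big(-c^{-6\delta}/2\big)\le\frac14$$
for small $\epsilon$. In all cases, $\Pr[L(f_T)>\epsilon]\ge1/2$. ∎

## F Proof of Theorem 5

**Case $r>1$ —** Take $q=1$, and keep $S$, $\tau$, $\mathrm{tol}=\alpha\tau$ and $T=\lceil kS/\alpha\rceil$ from §D. Neither $S$ nor $\tau$ depends on $H$.

On $\|w\|_1\le4kS$, every coordinate of $f(x)-t(x)$ has absolute value at most $M^{1/r}+4kS\beta$. So there is a bound $A$, polynomial in $(d,k,\beta,S,M)$, such that on this set $|\partial_iF_x|\le A$ and $\partial_iF_x$ is Hölder with exponent $r'=\min\{1,r-1\}$ and constant $A$.

Choose an inverse polynomial $\alpha$ that satisfies $A\alpha^{r'}\le\tau/2$, condition (5), and condition (8) with $B=2\alpha A/\epsilon$. The first condition puts the linearization error of a mutation in $[0,\alpha\tau/2]$. This is the only use of smoothness in Lemma 1 and Step 1. Step 2 follows from Hoeffding's inequality with $m\ge8A^2\tau^{-2}\ln(12kT/\epsilon)$. Steps 3 and 4 are unchanged apart from the new value of $B$.

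**Case $r=1$ —** We use the classical fact that coordinate search stalls at a diagonal kink. Take the canonical basis of $\mathbb R^3$, with $t=0$ and $f_0=(1,1,1)$. For $f=(z,z',z'')$ and two conditions $x\in\{0,1\}$, let
$$f(x)=\big((z+z')/4,\ x(z-z')\big).$$

If $\mathrm{tol}>\alpha/2$, put all the mass on $x=0$. Every mutation is then neutral, so $z+z'$ is a symmetric random walk started at 2.

If $\mathrm{tol}\le\alpha/2$, put all the mass on $x=1$. Lowering the smaller of $z,z'$ raises the loss by at least $3\alpha/4$, and mutations of $z''$ are always neutral. So $\min\{z,z'\}\ge1$ at every generation.

In both cases, $\Pr[L(f_T)\ge1/2]\ge1/2$ for every $T$. ∎
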